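\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ST}{\mathrm{ST}^{\star}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Short Proofs of Correlated Prophet Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Z,X_1,\dots,X_n$ be independent non-negative random variables with known distributions and finite means. In the \emph{common-base model}, a decision maker sees $Z+X_1,\dots,Z+X_n$ in order and keeps one value. Correa, Fichtl, Jlibene, Laraki, Livanos, Schewior, and Verdugo give a competitive ratio of $0.41$ for rules that use one threshold and fall back on the last value. We prove the larger ratio $4/9$ by a simpler argument, made of a telescoping sum, the inequality $x(1-x)\le 1/4$, and two lines of arithmetic. The threshold is one of two explicit numbers, $a$ and $2a$. The same telescoping sum recovers their threshold dynamics theorem, under their smoothness assumption.

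We also give a short proof of their impossibility theorem for the \emph{common-scale model}, where the observations are $ZX_1,\dots,ZX_n$ and no ratio above $1/n$ can be guaranteed. For the probability of selecting the maximum, our argument improves their upper bound from $O(n^{-1+\eta})$, for any fixed $\eta>0$, to the optimal $1/n+\eps$.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a prophet inequality, non-negative values $Y_1,\dots,Y_n$ with a known joint distribution are revealed one at a time, and each must be accepted or discarded on arrival. At most one can be accepted. A stopping time $\tau$ is \emph{$\alpha$-competitive} if $\E[Y_\tau]\ge\alpha\,\E[\max_{i\in[n]}Y_i]$, where accepting nothing earns zero. For independent values the best guarantee is $1/2$~\cite{KS}, and one fixed threshold attains it~\cite{SC}. Under arbitrary dependence the best guarantee is only $1/n$; see~\cite{HK}.

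Correa et al.~\cite{CFJ} study two models that lie between these extremes. In both, $Z,X_1,\dots,X_n$ are independent and non-negative, and $Z$ is a hidden state that affects every value. The \emph{common-base model} has $Y_i=Z+X_i$, and the \emph{common-scale model} has $Y_i=ZX_i$. Only the $Y_i$ are observed. For the first model they consider the class $\ST$ of rules that accept the first value reaching a threshold, and accept $Y_n$ if no value does. Their main positive theorem is that some rule in $\ST$ is $0.41$-competitive. Their main negative theorem is that the second model is as hard as arbitrary dependence. This paper gives short, self-contained proofs of both.

\subsection{Our Results and Techniques}

Theorems~\ref{thm:ode}--\ref{thm:secretary} below each recover or strengthen the theorem with the same number in~\cite{CFJ}.

\paragraph{The common-base model.}
Our main result, Theorem~\ref{thm:base}, gives the ratio $4/9\approx0.444$ for $\ST$ whenever the variables have finite means. Let $F$ be the distribution function of $\max_iX_i$, and let $a$ be the point where $\int_t^\infty(1-F(u))/F(u)\,du$ falls to the level $t$. We use threshold $a$ with probability $2/3$ and threshold $2a$ with probability $1/3$. This is $4/9$-competitive for each fixed value of $Z$. Hence, for random $Z$, one of the two thresholds is $4/9$-competitive by itself.

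The argument for $0.41$ in~\cite{CFJ} passes to a limit of Bernoulli instances and solves a differential equation. It then builds an auxiliary instance to estimate the reward at one high threshold, and balances two parameter regimes numerically. We replace these steps by one affine lower bound on the reward, valid at every threshold above $a$ (Lemma~\ref{lem:affine}). The whole proof consists of Lemma~\ref{lem:tail} and Section~\ref{sec:base}.

The affine bound and the resulting choice of thresholds are the new ingredients. From~\cite{CFJ} we take the idea of mixing two thresholds against a fixed value of $Z$, the inequality in Lemma~\ref{lem:tail}, and the number $a$, which for smooth $F$ is their optimal threshold $t^*$. We prove everything that we use.

\paragraph{The threshold dynamics.}
For smooth, strictly increasing $F$ on $[0,1]$, the worst-case reward of a threshold is characterized in~\cite{CFJ} by a differential equation. We obtain this characterization (Theorem~\ref{thm:ode}) from the equality case of Lemma~\ref{lem:tail}. It is not needed for the main result.

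\paragraph{The common-scale model.}
The impossibility proofs in~\cite{CFJ} first reduce to scale-invariant stopping times and then run a separate backward induction for each of two objectives. We replace the reduction and both inductions by one geometric series (Lemma~\ref{lem:hide}). For every $n$ and $\eps>0$, this gives instances with finite support on which no rule exceeds $1/n+\eps$, both for the competitive ratio (Theorem~\ref{thm:prophet}) and for the probability of selecting the maximum (Theorem~\ref{thm:secretary}). For the latter objective, the bound in~\cite{CFJ} is $O(n^{-1+\eta})$ for each fixed $\eta>0$.

Three features of our instances come from~\cite{CFJ}: exponents that vary on rapidly shrinking scales, a prior weighted by $1/Z$ for the prophet objective, and decreasing top values for the secretary objective.

\subsection{Further Related Work}

The common-base model is a special case of the linear correlations of Immorlica, Singla, and Waggoner~\cite{ISW}. We know of no earlier guarantee for $\ST$ above $0.41$. Correa et al.~\cite{CFJ} show that the ratio of this class is below $0.475$, and that the usual balanced-prices estimate cannot certify more than $0.4$.

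Splitting the reward into the threshold and a surplus goes back to Samuel-Cahn~\cite{SC}, as does defining a threshold by a fixed-point equation. The comparison of products behind Lemma~\ref{lem:tail} appears in the proof of~\cite[Claim~2]{CFJ}, and also in Zhang's analysis of random thresholds~\cite[Section~4.2]{Zhang}.

Ferguson~\cite{Fer89} uses a Pareto prior to hide a common scale in the secretary problem. The construction closest to ours is that of Fischer and Schewior~\cite{FS}, who study common-scale instances with i.i.d.\ factors, where the worst-case ratio is $1/e$. They too use geometric exponents, a reweighted prior, and the way the likelihood changes under a shift. We give the exponents widely separated parameters. Lemma~\ref{lem:hide} rests on the classical fact that the minimum of independent geometric variables is independent of their differences; see Crawford~\cite{Cra}.

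\section{Threshold Dynamics}\label{sec:dynamics}

Let $X_1,\dots,X_n$ be independent and non-negative, and suppose that $M=\max_iX_i$ has finite mean $\mu$. Atoms are allowed. Put
\[
F_i(u)=\Pr[X_i<u],\qquad F(u)=\prod_{i=1}^nF_i(u)=\Pr[M<u].
\]
For real $t$, let $\tau(t)$ be the first index with $X_i\ge t$, and let $V_X(t)=\E[X_{\tau(t)}]$. The reward is zero if there is no such index. With the convention $1/0=\infty$, define
\[
H(t)=\int_t^\infty\frac{1-F(u)}{F(u)}\,du\quad(t\ge0),
\qquad
a=\inf\{t\ge0:H(t)\le t\}.
\]
The function $H$ is non-increasing, and it tends to zero because $\mu<\infty$. So $a$ is finite, and monotone convergence as $t\downarrow a$ gives $H(a)\le a$.

\begin{lemma}\label{lem:tail}
If $F(t)>0$, then $V_X(t)\ge(1-F(t))\,t+F(t)H(t)$.
\end{lemma}

\begin{proof}
For $0<u\le t$ we have $\Pr[X_{\tau(t)}\ge u]=1-F(t)$. For $u>t$, every ratio $F_j(t)/F_j(u)$ is at most one, so the product of any subset of them is at least $F(t)/F(u)$. Therefore
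\begin{equation}\label{eq:tail}
\begin{aligned}
\Pr[X_{\tau(t)}\ge u]&=\sum_{i=1}^n(1-F_i(u))\prod_{j<i}F_j(t)\\
&\ge\frac{F(t)}{F(u)}\sum_{i=1}^n(1-F_i(u))\prod_{j<i}F_j(u)
=F(t)\,\frac{1-F(u)}{F(u)},
\end{aligned}
\end{equation}
as the last sum telescopes. Integrating over $u>0$ proves the lemma.
\end{proof}

The lemma is tight for Bernoulli variables that arrive in increasing order of value. This gives the threshold dynamics of~\cite{CFJ}. A reader interested only in the ratio $4/9$ can go directly to Section~\ref{sec:base}.

\begin{theorem}\label{thm:ode}
Suppose that $F$ is continuously differentiable and strictly increasing on $[0,1]$, with $F(0)=0$, $F(1)=1$, and $f=F'$. Let $\tilde X_1,\dots,\tilde X_m$ be independent, where $\tilde X_i=0$ with probability $F(\frac{i-1}m)/F(\frac im)$ and $\tilde X_i=i/m$ otherwise. As $m\to\infty$, their maximum converges in distribution to $M$, and for $t\in(0,1]$,
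\[
V_X(t)\ge V(t):=\lim_{m\to\infty}V_{\tilde X}(t)=t-F(t)\left(1-\int_t^1\frac{du}{F(u)}\right).
\]
The function $V$ is the only solution on $(0,1]$ of
\[
V'(t)=(V(t)-t)\,\frac{f(t)}{F(t)},\qquad V(1)=0.
\]
It is quasiconcave with maximum $V(a)=a$, and $a$ is the only solution of $\int_a^1du/F(u)=1$.
\end{theorem}

\begin{proof}
Write $\tilde F_i$ and $\tilde F$ for the distribution functions of the Bernoulli instance. For $u\in(0,1]$, telescoping gives $\tilde F(u)=F((\lceil um\rceil-1)/m)$, which tends to $F(u)$. Take $m>1/t$, so that $\tilde F(t)>0$. If the $i$-th term in~\eqref{eq:tail} is nonzero for this instance, then $i/m\ge u$, and so $\tilde F_j(t)=\tilde F_j(u)$ for every $j\ge i$. Thus~\eqref{eq:tail} and Lemma~\ref{lem:tail} hold with equality. Bounded convergence now yields
\[
V(t)=t+F(t)(H(t)-t),\qquad\text{where}\quad H(t)-t=\int_t^1\frac{du}{F(u)}-1.
\]
This is the stated formula, and $V_X(t)\ge V(t)$ by Lemma~\ref{lem:tail}.

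Differentiating gives $V'(t)=f(t)(H(t)-t)$, which is the differential equation, and clearly $V(1)=0$. The difference $D$ of two solutions has $(D/F)'=0$ and $D(1)=0$, so it vanishes. Finally, $H(t)-t$ is continuous and strictly decreasing on $(0,1]$, positive near $0$, and equal to $-1$ at $1$. Its only zero is therefore $a$. Hence $V$ increases up to $a$, decreases afterwards, and satisfies $V(a)=a$.
\end{proof}

\section{The Common-Base Model}\label{sec:base}

We return to general distributions, with $\mu$, $H$, and $a$ as above. The following lemma shows that the reward of a threshold stays above a tent with slopes $1$ and $-1/3$.

\begin{lemma}\label{lem:affine}
We have $\mu\le2a$, and
\[
V_X(t)\ge t\quad\text{for }t\le a,
\qquad\qquad
V_X(t)\ge\frac{4\mu-4a-t}{3}\quad\text{for }t\ge a.
\]
\end{lemma}

\begin{proof}
If $F(t)=0$, the rule stops almost surely and $V_X(t)\ge t$. If $F(t)>0$, Lemma~\ref{lem:tail} gives $V_X(t)\ge\min\{t,H(t)\}$.

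Let $t\le a$ with $F(t)>0$. Since $F$ is left-continuous, $H$ is finite and continuous near $t$. As $H(s)>s$ for $0\le s<a$, we get $H(t)\ge t$, and so $V_X(t)\ge t$.

Now let $t\ge a$. Then $H(t)\le H(a)\le a\le t$, so $V_X(t)\ge H(t)$. We bound $1-F$ by $1$ on $[0,a]$, by $1/(4F)$ on $[a,t]$, and by $(1-F)/F$ beyond $t$. Since $1/F=1+(1-F)/F$, this gives
\[
\mu=\int_0^\infty(1-F(u))\,du
\le a+\frac{t-a+H(a)-H(t)}{4}+H(t)
\le a+\frac t4+\frac34H(t).
\]
Solving for $H(t)$ proves the second bound. Taking $t=a$ proves $\mu\le2a$.
\end{proof}

\begin{theorem}\label{thm:base}
Let $X_1,\dots,X_n$ be independent and non-negative, with $\mu=\E[\max_iX_i]<\infty$. Run the $\ST$ rule with threshold $a$ with probability $2/3$, and with threshold $2a$ otherwise. For every $z\ge0$, its expected reward on $z+X_1,\dots,z+X_n$ is at least $\frac49(\mu+z)$.

Consequently, if $Z\ge0$ has finite mean and is independent of $(X_1,\dots,X_n)$, then one of the two deterministic $\ST$ rules with thresholds $a$ and $2a$ is $4/9$-competitive for $Y_i=Z+X_i$.
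\end{theorem}

\begin{proof}
The rule with threshold $t$ accepts the first index with $X_i\ge t-z$, and it collects $z$ even if there is none. Its expected reward is thus at least $z+V_X(t-z)$, and the mixture earns at least
\[
R=z+\frac23V_X(a-z)+\frac13V_X(2a-z).
\]
If $z\le a$, then $a-z\le a\le2a-z$, and Lemma~\ref{lem:affine} gives
\[
R\ge z+\frac23(a-z)+\frac{4\mu-6a+z}{9}=\frac49(\mu+z).
\]
If $z\ge a$, then $2a-z\le a$, and Lemma~\ref{lem:affine} together with $V_X\ge0$ gives
\[
R\ge z+\frac13(2a-z)=\frac23(a+z)\ge\frac49(2a+z)\ge\frac49(\mu+z).
\]
For random $Z$, average over $z$ and note that $\E[\max_iY_i]=\mu+\E[Z]$. The better of the two thresholds earns at least as much as their mixture.
\end{proof}

\section{The Common-Scale Model}\label{sec:scale}

We now turn to $Y_i=ZX_i$ and prove two upper bounds.

\begin{theorem}\label{thm:prophet}
For all $n\ge1$ and $\eps>0$, there are independent positive random variables $Z,X_1,\dots,X_n$ with finite support such that every stopping time $\tau$ for $Y_i=ZX_i$ satisfies
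\[
\E[Y_\tau]\le\Big(\frac1n+\eps\Big)\,\E\big[\max_iY_i\big].
\]
\end{theorem}

\begin{theorem}\label{thm:secretary}
For all $n\ge1$ and $\eps>0$, there are independent positive random variables $Z,X_1,\dots,X_n$ with finite support such that every stopping time $\tau$ for $Y_i=ZX_i$ satisfies
\[
\Pr\big[Y_\tau=\max_iY_i\big]\le\frac1n+\eps.
\]
\end{theorem}

Neither constant can be lowered, because accepting a uniformly random index achieves $1/n$ for both objectives. A randomized rule is a mixture of deterministic ones, so we consider only deterministic rules. We regard a rule as defined on all sequences of observations, extending it arbitrarily where needed.

\subsection{Differences of Geometric Variables}

Fix $\delta\in(0,1/2)$. For $0\le i\le n$, let $p_i=\delta^{n+1-i}$, and let $K_0,\dots,K_n$ be independent with
\[
\Pr[K_i=k]=p_i(1-p_i)^k\qquad(k=0,1,2,\dots).
\]
Note that $p_0+\dots+p_i\le p_i/(1-\delta)$, and in particular $p_1+\dots+p_n\le2\delta$. Put $D_i=K_0-K_i$. The next lemma says that these differences are of almost no help in stopping at an index with $K_i=0$.

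\begin{lemma}\label{lem:hide}
Every stopping time $\sigma$ for $D_1,\dots,D_n$ satisfies
\[
\sum_{i=1}^n\Pr[\sigma=i\mid K_i=0]\le\frac1{1-\delta}.
\]
\end{lemma}

\begin{proof}
Fix $i$, and let $\rho=\prod_{j=0}^i(1-p_j)$, so that $1-\rho\le p_i/(1-\delta)$. Adding the same integer $k\ge0$ to each of $K_0,\dots,K_i$ is an injective operation. It preserves $D_1,\dots,D_i$ and multiplies the probability of each outcome by $\rho^k$. Hence
\[
\Pr[\sigma=i]=\sum_{k\ge0}\Pr[\sigma=i,\,K_i=k]
\ge\frac{\Pr[\sigma=i,\,K_i=0]}{1-\rho}
\ge(1-\delta)\Pr[\sigma=i\mid K_i=0].
\]
Summing over $i$ finishes the proof.
\end{proof}

The instances below have countable support, and this suffices. Indeed, condition on the event $A_N$ that $K_0,\dots,K_n\le N$. The variables remain independent, and their supports become finite. Payoffs are non-negative, so the expected payoff of any rule grows by a factor of at most $1/\Pr[A_N]$, which tends to one. The prophet's conditional expected value tends to the original one, by monotone convergence. Thus truncation at a large $N$ costs an arbitrarily small error, uniformly over all rules.

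\subsection{Hard Instance for the Prophet Setting}

\begin{proof}[Proof of Theorem~\ref{thm:prophet}]
Set $Z=\delta^{-K_0}$ and $X_i=\delta^{K_i}/p_i$. Our instance consists of these variables under the reweighted law $Q$ with density $c/Z$, where $c=1/\E[1/Z]$. Only the distribution of $K_0$ changes, so the variables are still independent. Symbols without a subscript refer to the original law. Then
\[
\E_Q[Y_\tau]=c\,\E[X_\tau],\qquad\E_Q\big[\max_iY_i\big]=c\,\E\big[\max_iX_i\big].
\]
Since $Y_i=\delta^{-D_i}/p_i$, every $\tau$ is a stopping time for $D_1,\dots,D_n$. We separate the cases $K_i=0$ and $K_i\ge1$, and apply Lemma~\ref{lem:hide}:
\[
\E[X_\tau]\le\sum_{i=1}^n\frac{\Pr[\tau=i,\,K_i=0]}{p_i}+\sum_{i=1}^n\sum_{k\ge1}\delta^k(1-p_i)^k
\le\frac{1+n\delta}{1-\delta}.
\]
The prophet earns at least $1/p_i$ when $K_i$ is the only zero among $K_1,\dots,K_n$. These events are disjoint, and the $i$-th has probability at least $p_i(1-2\delta)$. So $\E[\max_iX_i]\ge n(1-2\delta)$. The ratio of the two bounds tends to $1/n$ as $\delta\to0$.
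\end{proof}

\subsection{Hard Instance for the Secretary Setting}

\begin{proof}[Proof of Theorem~\ref{thm:secretary}]
Toss independent coins, also independent of the $K_j$, where coin $i$ shows heads with probability $1/(n-i+1)$. The index $J$ of the first heads is uniform on $[n]$. Set
\[
Z=2^{nK_0},\qquad
X_i=\begin{cases}2^{-i}&\text{if coin $i$ shows heads,}\\ 2^{-i-nK_i}&\text{otherwise.}\end{cases}
\]
With probability at least $1-2\delta$, all of $K_1,\dots,K_n$ are positive, and then $J$ is the only index that attains the maximum.

Given a rule $\tau$, let $\sigma$ be the time at which it stops on the sequence $(2^{nD_j-j})_{j\in[n]}$. The law of $Y_1,\dots,Y_i$ given $J=i$ equals the law of the first $i$ terms of this sequence given $K_i=0$. By Lemma~\ref{lem:hide},
\[
\Pr\big[Y_\tau=\max_iY_i\big]\le\Pr[\tau=J]+2\delta
=\frac1n\sum_{i=1}^n\Pr[\sigma=i\mid K_i=0]+2\delta
\le\frac1{n(1-\delta)}+2\delta,
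\]
which tends to $1/n$ as $\delta\to0$.
\end{proof}

\section{Discussion}

In the common-scale model, the worst-case guarantee is exactly $1/n$ for both objectives. In the common-base model, Theorem~\ref{thm:base} and the upper bound of~\cite{CFJ} place the ratio of $\ST$ between $4/9$ and $0.475$. Our proof discards information when it replaces the weighted average in Lemma~\ref{lem:tail} by the smaller of $t$ and $H(t)$, so a finer use of that lemma may narrow the gap. We do not settle the question, raised in~\cite{CFJ}, of whether a rule outside $\ST$ can guarantee $1/2$.

\end{document}
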